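\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xhh}{\hat{\hat{\mathbf{x}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title{Inverse Second-Order Extended Kalman Filter: A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse filter lets a tracked agent estimate what its tracker believes. Singh, Chattopadhyay and Mishra showed that the \textit{second-order extended Kalman filter} (SOEKF) and its inverse (I-SOEKF) have exponentially bounded mean-squared error while the error stays in a suitable ball. In this paper, we give a short, self-contained proof of both results. When the SOEKF's covariance recursion is written in Joseph form, all of its Hessian terms combine into one Gram matrix, which may be discarded. The contraction needed for stability follows in a few lines. The proof retains the original convergence rate and radius, and it needs neither an invertible Jacobian nor the original requirement that the process noise exceed a threshold.
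\end{abstract}

\section{Introduction}
In \textit{inverse cognition} \cite{krishnamurthy}, an `adversary' tracks a `defender' with a (forward) filter and acts on the result. The defender runs an inverse filter on noisy observations of these actions to recover the adversary's estimate. For non-linear models, Singh, Chattopadhyay and Mishra constructed inverses of the extended Kalman filter (EKF) \cite{part1} and of the second-order EKF (SOEKF) \cite{part2}. The main theoretical result of \cite{part2} is the stability of the forward SOEKF and of the inverse SOEKF (I-SOEKF) \cite[Theorems~1 and 2]{part2}. It is restated in \cite[Sec.~3.2.2]{thesis}, and we know of no proof other than the original one.

That proof follows the bounded non-linearity approach of Reif \textit{et al.} \cite{reif}, which weights the error by the inverse of the filter's covariance. The central step is to show that the linearized error dynamics contract in this norm. In \cite{part2}, the Hessian terms of the covariance recursion are estimated separately, at the cost of a constant $c$ that the process noise must dominate. The closed-loop matrix is then inverted by the matrix inversion lemma, which requires a bound on the inverse Jacobian. Altogether, the argument uses five lemmas, three lemmas of \cite{reif}, and a lemma and a proof from \cite{part1}.

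Our tools are classical. The Lyapunov function, the first-order version of Lemma~\ref{lem:joseph} below and the form of the contraction rate are from \cite{reif}. Iterating a drift inequality is also standard \cite{tarn}. The Joseph form \cite{bucy} was extended to non-linear measurement updates in \cite{zanetti}, and singular transition matrices have long been admitted in the linear theory \cite{moore}. The elementary bounds on the gain and Hessian terms are those of \cite{part2}, kept so that the conclusions can be compared. A different approach, with linear measurements and global assumptions, is taken in \cite{karvonen}. This paper makes two contributions.\\
\textbf{1) Forward SOEKF.} We observe that the Hessian terms need not be estimated in the contraction step, because their sum is positive semidefinite. This removes the constant $c$. The equality $\|\mb{B}\|=\|\mb{B}^{T}\|$ replaces the inversion of the closed-loop matrix, and one estimate handles all non-linear terms of the error.\\
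\textbf{2) Inverse SOEKF.} We allow the model to depend on the past, which costs nothing in the proof. The I-SOEKF's stability is then a special case of the forward result.

Section~\ref{sec:model} fixes the model and the filters. Section~\ref{sec:stability} states the theorems and compares them with \cite{part2}, and Section~\ref{sec:summary} concludes. The appendices contain the complete proofs, which invoke no result from the references.

Vectors and matrices are set in bold, and $[\cdot]_i$ and $[\cdot]_{i,j}$ select their entries. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Tr$ for the trace, and $\mb{A}\preceq\mb{B}$ when $\mb{B}-\mb{A}$ is positive semidefinite (p.s.d.). Jacobians and Hessians are $\nabla$ and $\nabla^{2}$, and $1_{E}$ is the indicator of an event $E$. Bounds on random quantities hold almost surely.

\section{Desiderata for Forward and Inverse SOEKF}\label{sec:model}
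The defender's state $\mb{x}_k\in\mathbb{R}^{n}$, the adversary's observation $\mb{y}_k\in\mathbb{R}^{p}$ and the defender's observation $\mb{a}_k\in\mathbb{R}^{n_a}$ of the adversary's estimate $\xh_k$ satisfy
\begin{align}
&\mb{x}_{k+1}=f(\mb{x}_k)+\mb{w}_k,\qquad \mb{y}_k=h(\mb{x}_k)+\mb{v}_k,\label{eq:model}\\
&\mb{a}_k=g(\xh_k)+\bm{\epsilon}_k.\label{eq:action}
\end{align}
The maps are twice continuously differentiable. The noises are white, zero-mean and Gaussian with covariances $\mb{Q}_k$, $\mb{R}_k$ and $\ol{\mb{R}}_k$, and are independent of each other and of the initial values. Let $\cF_k$ be generated by the initial values and the noises with index less than $k$.

More generally, we call \eqref{eq:model} an \textit{adapted model} for a filtration $\{\cF_k\}$ if the following hold. The initial values are $\cF_0$-measurable. The maps $f,h$ used at time $k$, which may vary with $k$, and the matrices $\mb{Q}_k,\mb{R}_k$ are $\cF_k$-measurable. The pair $(\mb{w}_k,\mb{v}_k)$ is $\cF_{k+1}$-measurable and, given $\cF_k$, has mean zero and covariance $\operatorname{diag}(\mb{Q}_k,\mb{R}_k)$.

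\subsection{Forward filter}
Let $\Sg_k$ be the filter's covariance, $\mb{F}_k=\nabla f(\xh_k)$ and $\mb{H}_k=\nabla h(\xh_k)$. For vector-valued maps $\psi$ and $\xi$, define
\begin{align*}
[\mb{m}_k(\psi)]_i&=\tfrac12\Tr\big(\nabla^2[\psi(\xh_k)]_i\Sg_k\big),\\
[\Gm_k(\psi,\xi)]_{i,j}&=\tfrac12\Tr\big(\nabla^2[\psi(\xh_k)]_i\Sg_k\nabla^2[\xi(\xh_k)]_j\Sg_k\big).
\end{align*}
In this notation, the one-step prediction SOEKF of \cite{part2} is
\begin{align}
\mb{C}_k&=\mb{F}_k\Sg_k\mb{H}_k^T+\Gm_k(f,h),\label{eq:C}\\
\mb{S}_k&=\mb{H}_k\Sg_k\mb{H}_k^T+\mb{R}_k+\Gm_k(h,h),\quad \mb{K}_k=\mb{C}_k\mb{S}_k^{-1},\label{eq:S}\\
\xh_{k+1}&=f(\xh_k)+\mb{m}_k(f)+\mb{K}_k\big(\mb{y}_k-h(\xh_k)-\mb{m}_k(h)\big),\label{eq:x}\\
\Sg_{k+1}&=\mb{F}_k\Sg_k\mb{F}_k^T+\mb{Q}_k+\Gm_k(f,f)-\mb{K}_k\mb{S}_k\mb{K}_k^T.\label{eq:Sigma}
\end{align}
The error $\mb{e}_k=\mb{x}_k-\xh_k$, the gain $\mb{K}_k$ and $\Sg_{k+1}$ are all $\cF_k$-measurable.

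\subsection{Inverse filter}
Substituting $\mb{y}_k$ in \eqref{eq:x} gives
\begin{equation}
\xh_{k+1}=\ol{f}_k(\xh_k)+\mb{K}_k\mb{v}_k,\qquad \ol{f}_k=f-\mb{K}_kh+\mb{d}_k,\label{eq:inverse}
\end{equation}
with the offset $\mb{d}_k=\mb{m}_k(f)-\mb{K}_k\mb{m}_k(h)+\mb{K}_kh(\mb{x}_k)$. The I-SOEKF is the filter \eqref{eq:C}--\eqref{eq:Sigma} for transition \eqref{eq:inverse} and observation \eqref{eq:action}, with $\mb{K}_k$ and $\mb{d}_k$ regarded as parameters. Its estimate, covariance and error are $\xhh_k$, $\ol{\Sg}_k$ and $\ol{\mb{e}}_k=\xh_k-\xhh_k$. In an implementation, the defender must approximate these parameters. The error recursion treated in \cite[Theorem~2]{part2} leaves out that approximation, and we study the same recursion.

\section{Stability Analyses}\label{sec:stability}
Exponential boundedness in mean square means that $\E\|\mb{e}_k\|^2\le\eta\lambda^k\,\E\|\mb{e}_0\|^2+\nu$ for all $k$, with constants $\eta,\nu>0$ and $0<\lambda<1$. In \cite{part2}, this is asserted as long as the error stays within a radius $\epsilon$ (see also \cite[Remark~10]{part1}). We make the proviso explicit through the exit time
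\[
\tau=\inf\{k\ge0:\|\mb{e}_k\|>\epsilon\}.
\]
The quantitative content of the result is a drift inequality for $V_k=\mb{e}_k^T\Sg_k^{-1}\mb{e}_k$, so we include that inequality in the statement.

\subsection{Forward SOEKF stability}
\begin{theorem}[Forward SOEKF's error bound]\label{thm:forward}
Let the SOEKF for an adapted model satisfy the following for all $k\geq 0$, with positive constants.\\
1) The covariances obey $\ul{\sigma}\mb{I}\preceq\Sg_k\preceq\ol{\sigma}\mb{I}$, $\ul{q}\mb{I}\preceq\mb{Q}_k\preceq\delta\mb{I}$ and $\ul{r}\mb{I}\preceq\mb{R}_k\preceq\delta\mb{I}$.\\
2) The derivatives obey $\|\mb{F}_k\|\le\ol{f}$, $\|\mb{H}_k\|\le\ol{h}$, $\|\nabla^2[f(\xh_k)]_i\|\le\ol{a}$ and $\|\nabla^2[h(\xh_k)]_j\|\le\ol{b}$ for all $i,j$.\\
3) For $\|\mb{x}-\xh_k\|\le\epsilon'$, the remainders of the second-order Taylor expansions of $f$ and $h$ about $\xh_k$ have norms at most $\kappa_\phi\|\mb{x}-\xh_k\|^3$ and $\kappa_\chi\|\mb{x}-\xh_k\|^3$, respectively.\\
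Define
\begin{align*}
&\beta=\tfrac12\ol{a}\,\ol{b}\,\ol{\sigma}^2n\sqrt{np},\quad \gamma=(\ol{f}\,\ol{\sigma}\,\ol{h}+\beta)/\ul{r},\quad L=\ol{f}+\gamma\ol{h},\\
&\kappa_q=\tfrac12(n\ol{a}+\gamma p\ol{b}),\quad c_q=n\ol{\sigma}\kappa_q,\quad \kappa=\kappa_q+(\kappa_\phi+\gamma\kappa_\chi)\epsilon',\\
&c_{\rm sec}=c_q(c_q+2L\epsilon'+2\kappa\epsilon'^2)/\ul{\sigma},\quad \kappa_{\rm noise}=(n+p\gamma^2)/\ul{\sigma},
\end{align*}
and $\mu=c_{\rm sec}+\kappa_{\rm noise}\delta$. Choose
\[
0<\alpha\le\frac{\ul{q}}{\ul{q}+\ol{\sigma}L^2},\qquad
\epsilon=\min\Big(\epsilon',\frac{\alpha\ul{\sigma}}{2\ol{\sigma}\kappa(2L+\kappa\epsilon')}\Big).
\]
Then, on the event $\{\|\mb{e}_k\|\le\epsilon\}$,
\begin{equation}
\E[V_{k+1}\mid\cF_k]\le(1-\alpha/2)V_k+\mu,\label{eq:drift}
\end{equation}
and, for every $k\ge0$,
\begin{equation}
\E\big[\|\mb{e}_k\|^2 1_{\{\tau\ge k\}}\big]\le\frac{\ol{\sigma}}{\ul{\sigma}}\Big(1-\frac{\alpha}{2}\Big)^k\E\|\mb{e}_0\|^2+\frac{2\ol{\sigma}\mu}{\alpha}.\label{eq:bound}
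\end{equation}
That is, the error is exponentially bounded in mean square as long as it stays within $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:forward}.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:forward} contains \cite[Theorem~1]{part2}, with $\epsilon'$ the smaller of the two remainder radii used there. That theorem further assumes that (i) $\mb{F}_k$ is invertible with $\|\mb{F}_k^{-1}\|$ below a threshold, (ii) $\ul{q}>c$ for a constant $c>0$, and (iii) $2\ol{\sigma}\mu/\alpha=\widetilde{\epsilon}^{\,2}$ for some $\widetilde{\epsilon}<\epsilon$. Its rate $\alpha=(\ul{q}-c)/(\ul{q}-c+\ol{\sigma}L^2)$ is admissible above, and with this rate our $\epsilon$ and $c_{\rm sec}$ expand to those of \cite{part2}. Under (iii), the last term of \eqref{eq:bound} is $\widetilde{\epsilon}^{\,2}$, and \eqref{eq:drift} gives non-positive drift for $\widetilde{\epsilon}\le\|\mb{e}_k\|\le\epsilon$, as in \cite{part2}.

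We have made two small corrections to the constants. The hypothesis $\ul{a}\mb{I}\preceq\nabla^2[f]_i\preceq\ol{a}\mb{I}$ of \cite{part2} bounds the norm by $\max(|\ul{a}|,\ol{a})$, which is our $\ol{a}$, and likewise for $\ol{b}$. Also, our $\kappa_{\rm noise}$ retains the term $\beta$ of the gain bound.
\end{remark}

\begin{remark}
Dropping (ii) enlarges the class of systems covered. The constant in \cite{part2} satisfies $c\ge\gamma^2\|\mb{S}_k\|\ge\|\mb{K}_k\mb{S}_k\mb{K}_k^T\|$, so \eqref{eq:Sigma} gives $\Sg_{k+1}\succeq\mb{F}_k\Sg_k\mb{F}_k^T+(\ul{q}-c)\mb{I}$. As $\Sg_k$ is bounded, (ii) excludes even the scalar random walk $f(x)=h(x)=x$, to which Theorem~\ref{thm:forward} applies.
\end{remark}

\begin{remark}
The indicator in \eqref{eq:bound} cannot be replaced by a condition on $\mb{e}_0$, even under (i)--(iii). Take $n=p=1$, $f(x)=x/2+x^3$, $h=0$, $Q_k=R_k=1/16$, $x_0=\hat{x}_0=0$ and $\Sigma_0=1/12$. Then $\hat{x}_k=0$ and $\Sigma_k=1/12$ for all $k$. Set $\kappa_\phi=1$ and $\ol{f}=\epsilon'=1/2$. As $\ol{h},\ol{a},\ol{b},\kappa_\chi\to0$, the threshold in (i) diverges, $c\to0$, $\alpha\to3/4$, $\epsilon^2\to1/4$ and $\widetilde{\epsilon}^{\,2}\to1/6$. So all the hypotheses hold when these four bounds are small. However, $\E[x_{k+1}^2\mid x_1]\ge\E[x_k^2\mid x_1]^3$ by Jensen's inequality, and $|x_1|>2$ with positive probability. Hence $\E e_k^2\to\infty$.
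\end{remark}

\subsection{Inverse SOEKF stability}
As in \cite[Appendix~B]{part2}, the bounds on $f$ and $h$ in assumptions 2) and 3) are understood to hold at the estimates of both filters.

\begin{theorem}[I-SOEKF's error bound]\label{thm:inverse}
Let the forward SOEKF satisfy the assumptions of Theorem~\ref{thm:forward}. Suppose also that, for all $k\geq 0$ and with positive constants:\\
1) $\ul{m}\mb{I}\preceq\ol{\Sg}_k\preceq\ol{m}\mb{I}$, $q'\mb{I}\preceq\mb{K}_k\mb{R}_k\mb{K}_k^T$ and $\ul{\epsilon}\mb{I}\preceq\ol{\mb{R}}_k\preceq\ol{\delta}\mb{I}$.\\
2) $\|\nabla g(\xhh_k)\|\le\ol{g}$ and $\|\nabla^2[g(\xhh_k)]_i\|\le\ol{c}$ for all $i$.\\
3) For $\|\mb{x}-\xhh_k\|\le\epsilon_{\bar\chi}$, the remainder of the second-order Taylor expansion of $g$ about $\xhh_k$ has norm at most $\kappa_{\bar\chi}\|\mb{x}-\xhh_k\|^3$.\\
Then \eqref{eq:drift} and \eqref{eq:bound} hold for $\ol{\mb{e}}_k$ and $\ol{\Sg}_k$, with the constants obtained from the substitution \eqref{eq:subst}. In particular, the I-SOEKF's error is exponentially bounded in mean square as long as it stays within the resulting radius $\ol{\epsilon}>0$.
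\end{theorem}
\begin{proof}
See Appendix~\ref{app:inverse}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:inverse} contains \cite[Theorem~2]{part2}. That theorem assumes that $\mb{C}_k^T$ has full column rank and that (i)--(iii) hold for the inverse dynamics. The inverse process noise covariance is $\mb{K}_k\mb{R}_k\mb{K}_k^T$, so $q'$ is the lower bound appearing in the inverse version of (ii). Of all these conditions, we use only $q'>0$.
\end{remark}

\section{Summary}\label{sec:summary}
The stability of the forward and inverse SOEKF rests on one identity: the second-order covariance recursion is the first-order Joseph form plus a Gram matrix. This identity yields both theorems of \cite{part2} without their invertibility and noise-threshold conditions. Like the original results, ours are local and assume bounded filter covariances.

\appendices
\section{Proof of Theorem~\ref{thm:forward}}\label{app:forward}
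Fix $k$ and omit that subscript. Write $\Sg_+=\Sg_{k+1}$ and $\mb{A}=\mb{F}-\mb{K}\mb{H}$.

\subsection{Preliminaries}
\begin{lemma}\label{lem:joseph}
We have $\mb{S}\succeq\mb{R}$ and $\Sg_+\succeq\mb{A}\Sg\mb{A}^T+\mb{Q}$.
\end{lemma}
\begin{proof}
For any map $\psi$, the matrix $2\Gm(\psi,\psi)$ is the Gram matrix of the symmetric matrices $\Sg^{1/2}\nabla^2[\psi(\xh)]_i\Sg^{1/2}$ in the trace inner product. It is therefore p.s.d., and $\mb{S}\succeq\mb{R}$ follows.

Since $\mb{K}\mb{S}=\mb{C}$, the term $-\mb{K}\mb{S}\mb{K}^T$ in \eqref{eq:Sigma} equals $\mb{K}\mb{S}\mb{K}^T-\mb{K}\mb{C}^T-\mb{C}\mb{K}^T$. Inserting \eqref{eq:C} and \eqref{eq:S}, we get
\begin{align*}
\Sg_+={}&\mb{A}\Sg\mb{A}^T+\mb{Q}+\mb{K}\mb{R}\mb{K}^T\\
&+\Gm(f,f)-\mb{K}\Gm(h,f)-\Gm(f,h)\mb{K}^T+\mb{K}\Gm(h,h)\mb{K}^T.
\end{align*}
By bilinearity, the second line is $\Gm(f-\mb{K}h,f-\mb{K}h)$, with $\mb{K}$ held constant. This matrix and $\mb{K}\mb{R}\mb{K}^T$ are p.s.d.
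\end{proof}

\subsection{Proof of the theorem}
\textit{1) Contraction:} Each of the $np$ entries of $\Gm(f,h)$ has modulus at most $\frac12n\ol{a}\,\ol{b}\,\ol{\sigma}^2$, so $\|\Gm(f,h)\|\le\beta$. With $\mb{S}\succeq\ul{r}\mb{I}$, this gives $\|\mb{K}\|\le\gamma$ and $\|\mb{A}\|\le L$. Thus $\mb{A}\Sg\mb{A}^T\preceq\ol{\sigma}L^2\mb{I}$, and Lemma~\ref{lem:joseph} yields
\[
\Sg_+\succeq\Big(1+\frac{\ul{q}}{\ol{\sigma}L^2}\Big)\mb{A}\Sg\mb{A}^T\succeq\frac{1}{1-\alpha}\mb{A}\Sg\mb{A}^T.
\]
For $\mb{B}=\Sg_+^{-1/2}\mb{A}\Sg^{1/2}$, this says $\|\mb{B}\|^2=\|\mb{B}\mb{B}^T\|\le1-\alpha$. Hence
\begin{equation}
(\mb{A}\mb{e})^T\Sg_+^{-1}\mb{A}\mb{e}=\|\mb{B}\Sg^{-1/2}\mb{e}\|^2\le(1-\alpha)V_k.\label{eq:contract}
\end{equation}

\textit{2) Drift:} Let $t=\|\mb{e}\|\le\epsilon$. Subtracting \eqref{eq:x} from \eqref{eq:model} gives
\[
\mb{e}_{k+1}=\mb{A}\mb{e}+\mb{u}+\mb{s},\quad \mb{u}=\bm{\rho}(f)-\mb{K}\bm{\rho}(h),\quad \mb{s}=\mb{w}-\mb{K}\mb{v},
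\]
where $\bm{\rho}(\psi)=\psi(\mb{x})-\psi(\xh)-\nabla\psi(\xh)\mb{e}-\mb{m}(\psi)$. Apart from the Taylor remainder, the $i$-th entry of $\bm{\rho}(\psi)$ is $\frac12\Tr\big(\nabla^2[\psi(\xh)]_i(\mb{e}\mb{e}^T-\Sg)\big)$. Its modulus is at most $\frac12\|\nabla^2[\psi(\xh)]_i\|(t^2+n\ol{\sigma})$. Summing over the entries,
\[
\|\mb{u}\|\le\kappa_q(t^2+n\ol{\sigma})+(\kappa_\phi+\gamma\kappa_\chi)t^3\le\kappa t^2+c_q.
\]
Given $\cF_k$, both $\mb{A}\mb{e}+\mb{u}$ and $\Sg_+$ are fixed, while $\mb{s}$ has mean zero and mean squared norm $\Tr(\mb{Q}+\mb{K}\mb{R}\mb{K}^T)\le(n+p\gamma^2)\delta$. Expanding $V_{k+1}$ and using \eqref{eq:contract} and $\|\Sg_+^{-1}\|\le1/\ul{\sigma}$, we obtain
\begin{align*}
&\E[V_{k+1}\mid\cF_k]\\
&\quad\le(1-\alpha)V_k+\frac{(\kappa t^2+c_q)(2Lt+\kappa t^2+c_q)}{\ul{\sigma}}+\kappa_{\rm noise}\delta\\
&\quad\le(1-\alpha)V_k+\frac{\kappa(2L+\kappa\epsilon')}{\ul{\sigma}}\,t^3+c_{\rm sec}+\kappa_{\rm noise}\delta.
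\end{align*}
The last step uses $t\le\epsilon'$ and collects the terms containing $c_q$ in $c_{\rm sec}$. By the choice of $\epsilon$, the cubic term is at most $\alpha t^2/(2\ol{\sigma})\le\alpha V_k/2$. This proves \eqref{eq:drift}.

\textit{3) Iteration:} Put $W_k=\E[V_k1_{\{\tau\ge k\}}]$. The event $\{\tau\ge k+1\}$ belongs to $\cF_k$, and on it $\|\mb{e}_k\|\le\epsilon$ and $\tau\ge k$. So \eqref{eq:drift} gives $W_{k+1}\le(1-\alpha/2)W_k+\mu$, and therefore $W_k\le(1-\alpha/2)^kW_0+2\mu/\alpha$. Finally, $\|\mb{e}_k\|^2/\ol{\sigma}\le V_k\le\|\mb{e}_k\|^2/\ul{\sigma}$ turns this into \eqref{eq:bound}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:inverse}}\label{app:inverse}
The parameters $\mb{K}_k$ and $\mb{d}_k$ are $\cF_k$-measurable. Given $\cF_k$, the pair $(\mb{K}_k\mb{v}_k,\bm{\epsilon}_k)$ has mean zero and covariance $\operatorname{diag}(\mb{K}_k\mb{R}_k\mb{K}_k^T,\ol{\mb{R}}_k)$. Thus \eqref{eq:inverse} and \eqref{eq:action} form an adapted model, and its SOEKF is the I-SOEKF.

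By step 1 of Appendix~\ref{app:forward}, $\|\mb{K}_k\|\le\gamma$. Hence $\mb{K}_k\mb{R}_k\mb{K}_k^T\preceq\gamma^2\delta\mb{I}$, and the absolute row sums of $\mb{K}_k$ are at most $\sqrt{p}\,\gamma$. By linearity, the Jacobian, Hessians and cubic remainder coefficient of $\ol{f}_k=f-\mb{K}_kh+\mb{d}_k$ at $\xhh_k$ are bounded by $L$, $\ol{a}+\sqrt{p}\,\gamma\ol{b}$ and $\kappa_\phi+\gamma\kappa_\chi$, respectively. The remaining bounds are assumed. Theorem~\ref{thm:forward} therefore applies under the substitution
\begin{equation}\label{eq:subst}
\begin{aligned}
(\ul{\sigma},\ol{\sigma},\ul{q},\ul{r},\delta)&\to\big(\ul{m},\ol{m},q',\ul{\epsilon},\max(\gamma^2\delta,\ol{\delta})\big),\\
(p,\ol{f},\ol{h},\ol{a},\ol{b})&\to\big(n_a,L,\ol{g},\ol{a}+\sqrt{p}\,\gamma\ol{b},\ol{c}\big),\\
(\kappa_\phi,\kappa_\chi,\epsilon')&\to\big(\kappa_\phi+\gamma\kappa_\chi,\kappa_{\bar\chi},\min(\epsilon',\epsilon_{\bar\chi})\big),
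\end{aligned}
\end{equation}
which completes the proof.\hfill$\square$

\end{document}
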